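# Stability of Geoffroy minimal solutions without converse or domination properties, with optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the external and internal stability of Geoffroy minimal solutions when the objective, the admissible domain and the ordering cone are all perturbed. By selecting solutions with bounded trade-offs, we remove the converse property and the domination hypothesis from Larrouy's stability theorems. We do so under a weaker variational convergence, and we recover the whole set of minimal values in the limit. For bounded values in $\mathbb R^m$, a perturbation of size $\delta$ produces external and internal errors of order $\delta^{1/(m+1)}$, or $\delta^{2/(m+3)}$ if the values are convex. No selection rule achieves a better exponent.

## 1. Introduction

A set-valued optimization problem is usually known only through approximations. Following Gutiérrez *et al.* [11], one asks whether limits of solutions to the approximate problems solve the original one (external stability), and whether every original solution is reached in this way, up to equivalence (internal stability). The first question is delicate for minimal solutions, because a limit of undominated points may be dominated.

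The available answers rest on additional structure. Anh *et al.* [1] use convexity or converse properties for external stability, and a domination property for internal stability. Karuna and Lalitha [16] combine a Gamma convergence with compactness and domination assumptions. More recent work treats approximate solutions and general ordering sets [20, 21], or weak minimal points and approximate weak solutions under cone compactness [12]. Hölder estimates for minimal points are classically derived from growth conditions, even in vector optimization [4].

Our starting point is the work of Larrouy [17], set in the framework of [10]. For a fixed solid cone, and under sequential Gamma-cone convergence, he proves that Geoffroy minimal solutions are externally stable if a *sequential lower converse property* holds. He proves that they are internally stable if a domination hypothesis $(H)$ holds. He asks about the existence of these solutions, the validity of $(H)$, and perturbations of the cone.

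The converse property cannot simply be deleted (Example 4.9). We show that it becomes unnecessary if one keeps only those points of the perturbed problem from which no move gains more than $M$ times what it loses, up to a tolerance $\varepsilon$. Under the converse property this selection keeps every Geoffroy minimal solution, so our theorems contain Larrouy's two theorems. They also allow moving and nonsolid cones, unbounded domains and a weaker convergence of the values. When $M$ grows at a suitable speed, the selected values converge to the full set of minimal values. Finally, we obtain error bounds that require no growth condition, and we prove them optimal among all selection rules.

Several ingredients are borrowed. Bounded trade-offs go back to Geoffrion [9]; see also [6, 13], and [15] for proper efficiency in set optimization. For finitely many criteria, the idea of regularizing a Pareto set with parameters tied to the data error appears in Molodtsov [18] and Nefedov [19]. The lower convergence of minimal points in vector optimization is treated in [2]. The contributions here are the stability theorems for set relations and the matching upper and lower rates, which to our knowledge are new.

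Section 2 introduces the selection and shows that it nearly dominates every admissible point. Section 3 introduces the weak Gamma-cone convergence. Section 4 contains the stability theorems, the rates and the proof of their optimality. Section 5 lists some remaining questions.

## 2. Preliminaries and notations

### 2.1. Background materials

Let $X$ and $Z$ be real normed spaces, and let $\mathbb B$ be the closed unit ball of $Z$. We assume that $Z$ is separable; Remark 4.4 removes this assumption in the situation of [17].

A *problem* is a triple $P=(F,C,D)$, where $D\subseteq X$ is nonempty, $C\subseteq Z$ is a convex cone containing $0$, and $F$ maps $D$ to the nonempty subsets of $Z$. We write $A\preccurlyeq B$ if $B\subseteq\operatorname{cl}(A+C)$, and $A\approx B$ if $A\preccurlyeq B\preccurlyeq A$. The set of *Geoffroy minimal solutions* is
$$\mathcal G(P)=\{x\in D:\ \forall y\in D,\ F(y)\preccurlyeq F(x)\Rightarrow F(x)\preccurlyeq F(y)\}.$$

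We recall the results to be improved. Let $C\neq Z$ be closed and solid. The problems $P_n=(F_n,C,D_n)$ *sequentially Gamma-cone converge* to $P$ if the following hold.

- **(Γ1)** Every sequence $x_n\in D_n$ has a cluster point in $D$.
- **(Γ2)** If $D_n\ni x_n\to x\in D$ and $e\in\operatorname{int}C$, then $F(x)-e\preccurlyeq F_n(x_n)$ eventually.
- **(Γ3)** Every $x\in D$ is the limit of points $x_n^\star\in D_n$ such that, for each $e\in\operatorname{int}C$, $F_n(x_n^\star)\preccurlyeq F(x)+e$ eventually.

The *converse property* requires that $F_n(y_n)\preccurlyeq F_n(x_n)$ eventually, whenever $x_n,y_n\in D_n$ converge to $x,y\in D$ with $F(y)\preccurlyeq F(x)$. It fails even for the constant sequence given by $F(x)=\{x\}$, $D=[0,1]$, $C=\mathbb R_+$: take $x_n=0$ and $y_n=1/n$. Hypothesis $(H)$, in the form used in [17], says that each $y\in D_n$ admits some $x\in\mathcal G(P_n)$ with $F_n(x)\preccurlyeq F_n(y)$.

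Under (Γ1)–(Γ3), Larrouy proves the following.

- [17, Theorem 4.6]: with the converse property, every sequence $x_n\in\mathcal G(P_n)$ has a cluster point in $\mathcal G(P)$.
- [17, Theorem 4.7]: with $(H)$, for each $\bar x\in\mathcal G(P)$, some sequence $x_n\in\mathcal G(P_n)$ has a cluster point $x\in\mathcal G(P)$ with $F(x)\approx F(\bar x)$.

### 2.2. On profiles and gauges

To compare problems with different cones, we represent sets by distance functions, as in Wijsman convergence [5]. The *profile* of $x\in D$ is the function
$$f(x)=\operatorname{dist}(\,\cdot\,,F(x)+C).$$
Profiles of problems $P_n$ and $P'$ are denoted by $f_n$ and $f'$. Since $C+C=C$,
$$F(x)\preccurlyeq F(y)\iff f(x)\le f(y).\tag{2.1}$$

Let $\mathcal L$ consist of the $1$-Lipschitz functions $Z\to[0,\infty)$ and the constant $\infty$, with the topology of pointwise convergence. Convergence can be tested on a countable dense set, so a diagonal argument shows that $\mathcal L$ is compact and metrizable.

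We measure the failure of $g\le h$ by a *gauge* $\ell(g,h)$. We work in three settings, each with an exponent $p$.

**(A) Arbitrary problems, $p=1$.** Fix a dense sequence $\{z_k\}_{k\ge1}$ in $Z$. Put $\chi(t)=t/(1+t)$, $\chi(\infty)=1$, and
$$\ell(g,h)=\sum_k2^{-k}\big(\chi(g(z_k))-\chi(h(z_k))\big)^+,\qquad u(g)=\sum_k2^{-k}\chi(g(z_k)).$$
Here $\ell(g,h)=0$ if and only if $g\le h$. The function $u:\mathcal L\to[0,1]$ is continuous and strictly increasing, and
$$u(g)-u(h)=\ell(g,h)-\ell(h,g).\tag{2.2}$$

**(B) Bounded values in $\mathbb R^m$, $p=m$.** Here $Z=\mathbb R^m$ is Euclidean, $m\ge2$, and $r\in(0,1]$ is fixed. All values $F(x)$ lie in $\mathbb B$, and each cone contains a ball $e+r\mathbb B$ with $\|e\|=1$. We put
$$\ell(g,h)=\max_{z\in\mathbb B}\,(g(z)-h(z))^+.$$
Profiles and their limits satisfy $g(0)\le1$, and their pointwise convergence is uniform on $\mathbb B$. With $A_x=\operatorname{cl}(F(x)+C)$, we have
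$$\ell(f(x),f(y))=\sup_{w\in F(y)}\operatorname{dist}(w,A_x)=\sup_{w\in A_y}\operatorname{dist}(w,A_x).\tag{2.3}$$
Indeed, the two suprema agree because $A_x+C=A_x$. The first is at most $\ell(f(x),f(y))$ because $F(y)\subseteq\mathbb B$, and the second is at least $\ell(f(x),f(y))$ by the triangle inequality.

**(C) Bounded convex values, $p=(m+1)/2$.** This is setting (B) with all the sets $F(x)+C$ convex.

Unless stated otherwise, our results hold in each setting. On profiles and their limits, $\ell$ is continuous, satisfies the triangle inequality, and vanishes when $g\le h$. For two profiles of the same problem, $\ell(g,h)=0$ implies $g\le h$. We put
$$\varrho(g,h)=\max\{\ell(g,h),\ell(h,g)\}.$$
In (B) and (C), $\varrho(f(x),f(y))$ is the Hausdorff distance between $A_x$ and $A_y$.

For a move from $x$ to $y$, we call $\ell(f(x),f(y))$ the *gain* and $\ell(f(y),f(x))$ the *loss*. The next lemma explains the exponents. Its use of volume is suggested by the hypervolume indicator [23].

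**Lemma 2.1 (Potential).** *There is $K\ge1$ such that every problem admits a function $v:D\to[0,1]$ with*
$$\ell(f(x),f(y))^p\le K\big(v(x)-v(y)+\ell(f(y),f(x))\big)\qquad(x,y\in D).$$
*In (A), $K=1$. In (B) and (C), $K$ depends only on $m$ and $r$.*

*Proof.* In (A), take $v=u\circ f$ and use (2.2).

Put $V_x=A_x\cap3\mathbb B$ in (B), and $V_x=(A_x+\mathbb B)\cap3\mathbb B$ in (C). Let $N=6^m/r$ and $v(x)=1-|V_x|/N$, where $|\cdot|$ is Lebesgue measure. Let $a\le2$ be the gain and $b$ the loss of the move from $x$ to $y$.

By (2.3), $A_x\subseteq A_y+b\mathbb B$. Hence $A_x+te\subseteq A_y$ for all $t\ge b/r$, and the same holds after adding $\mathbb B$ to both sets. Every line parallel to $e$ therefore meets $V_x\setminus V_y$ in a set of diameter at most $b/r$. Fubini's theorem gives $|V_x\setminus V_y|\le Nb$, so
$$|V_y\setminus V_x|\le N\big(v(x)-v(y)+b\big).$$
It remains to bound the left side below by a constant multiple of $a^p$. Assume $a>0$, and choose $w\in\operatorname{cl}F(y)$ with $\operatorname{dist}(w,A_x)=a$.

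In (B), the open ball with center $w+ae/2$ and radius $ar/2$ lies in $(w+C)\cap3\mathbb B$ and misses $A_x$. Its volume is $(ar/2)^m|\mathbb B|$.

In (C), separation gives a unit vector $\nu$ with $\langle\nu,\cdot-w\rangle\le1-a$ on $A_x+\mathbb B$. Thus $V_y\setminus V_x$ contains the cap $\{w+z:\ z\in\mathbb B,\ \langle\nu,z\rangle>1-a\}$. This cap contains a circular cone of height $a/2$ and base radius $\sqrt{a/2}$, whose volume is a constant multiple of $a^{(m+1)/2}$. ∎

### 2.3. Minimality concepts

**Definition 2.2 (Solutions with bounded trade-offs).** For $M\ge1$ and $\varepsilon\ge0$, let
$$\mathcal G_{M,\varepsilon}(P)=\{x\in D:\ \ell(f(x),f(y))\le M\,\ell(f(y),f(x))+\varepsilon\ \text{ for all }y\in D\}.$$

By (2.1), $\mathcal G_{M,0}(P)\subseteq\mathcal G(P)$.

The *upper image* of $P$ is $\mathcal U(P)=\{h\in\mathcal L:\ h\ge f(x)\text{ for some }x\in D\}$. We call $P$ *closed* if $\mathcal U(P)$ is closed. This holds when $D$ is compact and each function $x\mapsto f(x)(z)$ is lower semicontinuous. The following version of a classical compactness argument (compare [14]) gives existence and domination.

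**Lemma 2.3 (Domination).** *If $P$ is closed, then every $y\in D$ admits some $x\in\mathcal G(P)$ with $F(x)\preccurlyeq F(y)$.*

*Proof.* Minimize $u$ on the compact set $\{h\in\mathcal U(P):h\le f(y)\}$. Since $u$ is strictly increasing, a minimizer is a profile $f(x)$, and no different profile lies below it. ∎

We call $(M,\varepsilon)$ *admissible* for $P$ if $\varepsilon>0$ and $M\varepsilon^{p-1}\ge2K$. In setting (A), if $P$ is closed, we also call $(M,0)$ admissible for $M\ge2$, with the convention $0^0=1$.

The next lemma replaces $(H)$. When $\varepsilon>0$, it needs no compactness or semicontinuity. The proof uses a descent of Ekeland type [8] and an augmented scalarization as in [22].

**Lemma 2.4 (Approximate domination).** *Let $(M,\varepsilon)$ be admissible for $P$. Every $x_0\in D$ admits some $x\in\mathcal G_{M,\varepsilon}(P)$ with*
$$\ell(f(x),f(x_0))\le\frac{2K}{M\varepsilon^{p-1}}.$$

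*Proof.* Let $\varepsilon>0$ and $\Lambda=M\varepsilon^{p-1}/K\ge2$. As long as $x_i\notin\mathcal G_{M,\varepsilon}(P)$, choose a move to $x_{i+1}$ whose gain $a_i$ and loss $b_i$ satisfy $a_i>Mb_i+\varepsilon$. Then $a_i^p\ge\varepsilon^{p-1}a_i$, and Lemma 2.1 gives
$$v(x_i)-v(x_{i+1})\ge a_i^p/K-b_i\ge(\Lambda-1)b_i+\varepsilon^p/K.$$
Since $0\le v\le1$, the process stops at some $x\in\mathcal G_{M,\varepsilon}(P)$. Moreover,
$$\ell(f(x),f(x_0))\le\sum_i b_i\le\frac1{\Lambda-1}\le\frac2\Lambda.$$

Now let $\varepsilon=0$, so that we are in (A) and $P$ is closed. The continuous increasing function $\Phi(h)=(M-1)\ell(h,f(x_0))+u(h)$ attains its minimum over $\mathcal U(P)$ at a profile $f(x)$. If a move from $x$ to $y$ has gain $a$ and loss $b$, then (2.2) and the triangle inequality give
$$0\le\Phi(f(y))-\Phi(f(x))\le(M-1)b+b-a.$$
So $x\in\mathcal G_{M,0}(P)$. Finally, $\Phi(f(x))\le\Phi(f(x_0))\le1$ gives $\ell(f(x),f(x_0))\le1/(M-1)\le2/M$. ∎

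## 3. Asymptotic properties of upper images

### 3.1. The weak Gamma-cone convergence

**Definition 3.1 (Weak Gamma-cone convergence).** For $P_n=(F_n,C_n,D_n)$ and $P=(F,C,D)$, we write $P_n\to P$ if the following hold.

- **(W1)** If $n_1<n_2<\cdots$, $x_k\in D_{n_k}$ and $\sup_k f_{n_k}(x_k)(0)<\infty$, then $\{x_k\}$ has a cluster point in $D$.
- **(W2)** If $D_n\ni x_n\to x\in D$, then $f(x)\le\liminf_n f_n(x_n)$ pointwise.
- **(W3)** Every $x\in D$ is the limit of points $x_n^\star\in D_n$ with $\limsup_n f_n(x_n^\star)\le f(x)$ pointwise.

We call $\{x_n^\star\}$ a *recovery sequence*. By (W2), it satisfies $f_n(x_n^\star)\to f(x)$. Filling in missing indices with a recovery sequence shows that (W2) also holds along subsequences. In the same way, (Γ3) lets us use (Γ2) and the converse property along subsequences. Condition (W1) is an equi-coercivity condition and permits unbounded domains.

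**Proposition 3.2 (Comparison with sequential Gamma-cone convergence).** *Conditions (Γ1)–(Γ3) imply (W2), (W3) and the compactness of $D$. Moreover, $\sup_{y\in D_n}\operatorname{dist}(y,D)\to0$ along some subsequence, and $P_n\to P$ along every such subsequence.*

*Proof.* The relations in (Γ2) and (Γ3) give
$$f(x)\le f_n(x_n)+\|e\|,\qquad f_n(x_n^\star)\le f(x)+\|e\|\tag{3.1}$$
on all of $Z$, eventually. As $\|e\|$ can be arbitrarily small, (W2) and (W3) follow.

Let $y_k\in D$. By (Γ3), there are $n_1<n_2<\cdots$ with $\operatorname{dist}(y_k,D_n)<1/k$ for $n\ge n_k$. For $n_k\le n<n_{k+1}$, choose $x_n\in D_n$ within $1/k$ of $y_k$. The cluster point given by (Γ1) is also a cluster point of $\{y_k\}$. Hence $D$ is compact.

If the asserted subsequence did not exist, some sequence $x_n\in D_n$ would eventually stay at a fixed positive distance from $D$, contradicting (Γ1). Along any such subsequence, the compactness of $D$ gives (W1). ∎

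The theorems of [17] recalled above only assert the existence of a cluster point, so passing to this subsequence loses nothing. We now give a criterion for moving cones.

**Proposition 3.3 (Perturbation of the cone).** *Suppose that $(F_n,C,D_n)\to(F,C,D)$ and that all values of the $F_n$ lie in a set $T$. Then $(F_n,C_n,D_n)\to(F,C,D)$ in each of these cases:*

1. *$T$ is compact and $\operatorname{dist}(\cdot,C_n)\to\operatorname{dist}(\cdot,C)$ pointwise;*
2. *$T$ is bounded and this convergence is uniform on $\mathbb B$.*

*Proof.* For nonempty $A\subseteq T$ and $z\in Z$,
$$|\operatorname{dist}(z,A+C_n)-\operatorname{dist}(z,A+C)|\le\sup_{w\in z-T}|\operatorname{dist}(w,C_n)-\operatorname{dist}(w,C)|.$$
The right side tends to $0$, by equicontinuity in case 1 and by homogeneity in case 2. Thus (W1)–(W3) are preserved. ∎

### 3.2. Upper and lower convergence of upper images

We measure the distance from $P'=(F',C',D')$ to $P$ by
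$$\Delta(P',P)=\max\Big\{\sup_{y\in D'}\inf_{x\in D}\ell(f(x),f'(y)),\ \sup_{x\in D}\inf_{y\in D'}\ell(f'(y),f(x))\Big\}.$$
For instance, in (B), suppose that $D'=D$ and that each $F'(x)$ is within Hausdorff distance $\eta$ of $F(x)$. Then
$$\Delta(P',P)\le\eta+2\max_{\mathbb B}|\operatorname{dist}(\cdot,C')-\operatorname{dist}(\cdot,C)|.$$

**Theorem 3.4 (Convergence of upper images).** *If $P_n\to P$, then $P$ is closed and $\Delta(P_n,P)\to0$. In particular, $\mathcal G(P)\ne\emptyset$.*

*Proof.* First observe that every limit $h$ of profiles $f_{n_k}(y_k)$, with $n_k$ increasing, lies in $\mathcal U(P)$. This is trivial if $h=\infty$, and follows from (W1) and (W2) otherwise.

Let $h_k\ge f(x_k)$ and $h_k\to h$. We may assume that $f(x_k)\to g\le h$. Recovery sequences and a diagonal choice give $f_{n_k}(y_k)\to g$. Hence $g$, and therefore $h$, lies in $\mathcal U(P)$. So $P$ is closed, and Lemma 2.3 applies.

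Take any $y_k\in D_{n_k}$. Along a subsequence, $f_{n_k}(y_k)\to h\ge f(x)$ for some $x\in D$, and so $\ell(f(x),f_{n_k}(y_k))\to0$. This shows that the first term in $\Delta(P_n,P)$ tends to $0$.

Take any $x_k\in D$ and any increasing $n_k$. Along a subsequence, $f(x_k)\to h\ge f(x)$ for some $x\in D$. A recovery sequence for $x$ gives $\ell(f_{n_k}(x^\star_{n_k}),f(x_k))\to\ell(f(x),h)=0$. So the second term tends to $0$ too. ∎

At a minimal value, approximation from one side forces approximation from both.

**Lemma 3.5.** *Let $P_n\to P$, $\bar x\in\mathcal G(P)$ and $x_n\in D_n$, with $\ell(f_n(x_n),f(\bar x))\to0$. Then $\varrho(f_n(x_n),f(\bar x))\to0$, and every subsequence of $\{x_n\}$ has a cluster point $x\in\mathcal G(P)$ with $F(x)\approx F(\bar x)$.*

*Proof.* From any subsequence, extract one along which $f_n(x_n)\to h$. Then $\ell(h,f(\bar x))=0$, so $h\ne\infty$. By (W1) and (W2), we may assume that $x_n\to x\in D$ with $f(x)\le h$. Hence $\ell(f(x),f(\bar x))=0$, and minimality gives $f(x)=f(\bar x)$. It follows that $x\in\mathcal G(P)$ and $\varrho(h,f(\bar x))=0$. ∎

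## 4. Stability results for set-valued minimization problems

We begin with external stability, for which weak Gamma-cone convergence is the only hypothesis on the problems.

**Theorem 4.1 (External stability).** *Let $P_n\to P$, $M\ge1$, $0\le\varepsilon_n\to0$ and $x_n\in\mathcal G_{M,\varepsilon_n}(P_n)$. Every subsequence of $\{x_n\}$ has a further subsequence along which*
$$x_n\to x\in\mathcal G_{M,0}(P)\subseteq\mathcal G(P)\qquad\text{and}\qquad\varrho(f_n(x_n),f(x))\to0.$$

*Proof.* Extract a subsequence along which $f_n(x_n)\to h$. Testing Definition 2.2 with a recovery sequence for $y$ gives
$$\ell(h,f(y))\le M\,\ell(f(y),h)\qquad(y\in D).\tag{4.1}$$
The case $h=\infty$ can arise only in (A), and there (4.1) excludes it, since its left side would be positive and its right side zero. By (W1) and (W2), we may therefore assume that $x_n\to x\in D$ with $f(x)\le h$. Taking $y=x$ in (4.1) gives $\varrho(h,f(x))=0$. So (4.1) holds with $f(x)$ in place of $h$, which means that $x\in\mathcal G_{M,0}(P)$. ∎

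The next result shows that [17, Theorem 4.6] is a special case of Theorem 4.1.

**Proposition 4.2 (The converse property bounds the trade-offs).** *In setting (A), assume (Γ1)–(Γ3) and the converse property. Along the subsequence of Proposition 3.2, there is $M$ such that $\mathcal G(P_n)=\mathcal G_{M,0}(P_n)$ eventually.*

*Proof.* Otherwise there are increasing indices $n_k$ in that subsequence, and points $x_k\in\mathcal G(P_{n_k})$ and $y_k\in D_{n_k}$, such that
$$1\ge\ell(f_{n_k}(x_k),f_{n_k}(y_k))>k\,\ell(f_{n_k}(y_k),f_{n_k}(x_k)).\tag{4.2}$$
By Proposition 3.2, we may assume that $x_k\to x\in D$ and $y_k\to y\in D$.

Apply the converse property to $\{x_k\}$ and a recovery sequence for $x$. It gives $f_{n_k}(x_k)\le f_{n_k}(x^\star_{n_k})$ eventually. With (4.2), this yields $\ell(f_{n_k}(y_k),f(x))\to0$. Hence $f(y)\le f(x)$ by (W2).

A second application gives $f_{n_k}(y_k)\le f_{n_k}(x_k)$ eventually. These profiles are then equal, because $x_k$ is minimal. This contradicts (4.2). ∎

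We turn to internal stability.

**Theorem 4.3 (Internal stability).** *Let $P_n\to P$, and let $S_n\subseteq D_n$ be nonempty sets with*
$$\sup_{y\in D_n}\inf_{s\in S_n}\ell(f_n(s),f_n(y))\to0.\tag{4.3}$$
*For every $\bar x\in\mathcal G(P)$, there are $x_n\in S_n$ such that $\varrho(f_n(x_n),f(\bar x))\to0$ and every subsequence of $\{x_n\}$ has a cluster point $x\in\mathcal G(P)$ with $F(x)\approx F(\bar x)$.*

*Condition (4.3) holds for $S_n=\mathcal G_{M_n,\varepsilon_n}(P_n)$ whenever the parameters are admissible and $M_n\varepsilon_n^{p-1}\to\infty$. It also holds for $S_n=\mathcal G(P_n)$ under $(H)$, and in particular when the $P_n$ are closed.*

*Proof.* Take a recovery sequence for $\bar x$. By (4.3), there are $x_n\in S_n$ with $\ell(f_n(x_n),f_n(x_n^\star))\to0$. Then $\ell(f_n(x_n),f(\bar x))\to0$, and Lemma 3.5 applies. The last assertions follow from Lemmas 2.4 and 2.3. ∎

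With Proposition 3.2, this contains [17, Theorem 4.7].

**Remark 4.4 (Nonseparable spaces).** These deductions of Larrouy's theorems extend to any normed space $Z$. It suffices to restrict all profiles to a separable subspace $Z_0$ on which (2.1) remains true for the limit problem. Under (Γ1)–(Γ3), such a subspace exists, as we now show.

Fix $\eta>0$. Each $x\in D$ admits an integer $j$ such that $f(x)\le f(y)+\eta$ on $Z$ for all $y\in D$ with $\|y-x\|\le1/j$. Otherwise, take violating points $y_j\to x$. By (3.1), there are increasing $n_j$ and $x_j\in D_{n_j}$ with $x_j\to x$ and $f_{n_j}(x_j)\le f(y_j)+\eta/2$. The first inequality in (3.1) then gives a contradiction.

Sort the points of the compact set $D$ by this integer $j$, and cut each class into finitely many pieces of diameter at most $1/j$. On each piece, profiles differ uniformly by at most $\eta$. Thus $f(D)$ has a countable subset that is dense for the uniform distance. For each pair $g,h$ in that subset, choose a sequence in $Z$ along which $g-h$ tends to its supremum. The span of all these sequences is a suitable $Z_0$.

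We now quantify both kinds of stability. For problems $P$, $P'$ and a nonempty set $S\subseteq D'$, define the *external* and *internal errors*
$$\operatorname{Ext}(S)=\sup_{s\in S}\inf_{x\in\mathcal G(P)}\varrho(f'(s),f(x)),\qquad \operatorname{Int}(S)=\sup_{x\in D}\inf_{s\in S}\ell(f'(s),f(x)).$$
The first measures how far a selected value can be from a minimal value of $P$. The second measures how far the selected values are from dominating all values of $P$.

**Theorem 4.5 (Error bounds).** *Let $P$ be closed, let $\Delta(P',P)\le\delta$ with $\delta>0$, and let $(M,\varepsilon)$ be admissible for $P'$. Then $S=\mathcal G_{M,\varepsilon}(P')$ is nonempty, and*
$$\operatorname{Ext}(S)\le(2M+1)\delta+\varepsilon,\qquad\operatorname{Int}(S)\le\delta+\frac{2K}{M\varepsilon^{p-1}}.$$
*In particular, if $0<a\le1$ and $2K\delta\le a^p$, the choice $M=a/\delta$, $\varepsilon=a$ gives*
$$\operatorname{Ext}(S)\le4a,\qquad\operatorname{Int}(S)\le3K\delta/a^p.\tag{4.4}$$
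*For small $\delta$ and $a=\delta^{1/(p+1)}$, both errors are at most $4K\delta^{1/(p+1)}$. The exponent is $1/2$ in (A), $1/(m+1)$ in (B), and $2/(m+3)$ in (C).*

*Proof.* Nonemptiness and the internal bound follow from Lemma 2.4, the definition of $\Delta$ and the triangle inequality.

Let $s\in S$ and $\delta'>\delta$. There is $x\in D$ with $\ell(f(x),f'(s))<\delta'$. By Lemma 2.3, we may take $x\in\mathcal G(P)$. There is also $y\in D'$ with $\ell(f'(y),f(x))<\delta'$. The move from $s$ to $y$ loses less than $2\delta'$, so it gains at most $2M\delta'+\varepsilon$. Hence
$$\ell(f'(s),f(x))\le\ell(f'(s),f'(y))+\ell(f'(y),f(x))\le(2M+1)\delta'+\varepsilon.$$
The same bound thus holds for $\varrho(f'(s),f(x))$. Let $\delta'\downarrow\delta$. The remaining assertions follow by substitution. ∎

Our main stability theorem follows: a single sequence of selections is both externally and internally stable, for every limit problem.

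**Theorem 4.6 (Complete stability).** *Let $P_n\to P$, and let $\delta_n>0$ satisfy $\Delta(P_n,P)\le\delta_n\to0$. Let $S_n=\mathcal G_{M_n,\varepsilon_n}(P_n)$, with parameters that are eventually admissible and satisfy*
$$\varepsilon_n\to0,\qquad M_n\delta_n\to0,\qquad M_n\varepsilon_n^{p-1}\to\infty.$$
*Then the whole sequence $f_n(S_n)$ converges to $f(\mathcal G(P))$ in the Hausdorff distance associated with $\varrho$. If $f(\mathcal G(P))$ is compact, then in addition every sequence $x_n\in S_n$ has a cluster point in $\mathcal G(P)$.*

Such bounds $\delta_n$ exist by Theorem 3.4, and $\varepsilon_n=\delta_n^{1/(p+1)}$, $M_n=\varepsilon_n/\delta_n$ is always a valid choice. In (A) with closed $P_n$, one may take $\varepsilon_n=0$ and $M_n=\delta_n^{-1/2}$. Then $S_n$ consists of exact Geoffroy minimal solutions of $P_n$.

*Proof.* Theorems 3.4 and 4.5 give $\operatorname{Ext}(S_n)\to0$. By Theorem 4.3, the $\varrho$-distance from each point of $f(\mathcal G(P))$ to $f_n(S_n)$ tends to $0$. These distance functions are $1$-Lipschitz, and $f(\mathcal G(P))$ is totally bounded, so the convergence is uniform. This proves the first assertion.

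Suppose that $f(\mathcal G(P))$ is compact and $x_n\in S_n$. Since $\operatorname{Ext}(S_n)\to0$, there is $\bar x\in\mathcal G(P)$ with $\varrho(f_n(x_n),f(\bar x))\to0$ along a subsequence. Apply Lemma 3.5. ∎

We next show that (4.4) is optimal up to constants, however $S$ is chosen from the knowledge of $P'$ and $\delta$. The convex case uses the spherical packing familiar from entropy estimates for convex bodies [7].

**Theorem 4.7 (Optimality of the rates).** *In (A), let $Z=\mathbb R^2$ be Euclidean and $C=\mathbb R^2_+$. In (B) or (C), let $C$ be any closed pointed cone allowed there. There is $c>0$ with the following property.*

*For $0<a\le c$ and $0<\delta\le a^p$, there is a problem $P'=(F',C,D)$, with finite domain and compact values, such that every nonempty $S\subseteq D$ satisfies*
$$\operatorname{Ext}(S)\ge ca\qquad\text{or}\qquad\operatorname{Int}(S)\ge c\delta/a^p$$
*for some closed problem $P=(F,C,D)$ of the same setting with $\Delta(P',P)\le\delta$. In particular, no selection rule guarantees that both errors are $o(\delta^{1/(p+1)})$.*

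*Proof.* Problems with finite domain are closed. All constants below are positive and independent of $a$ and $\delta$, and $a$ is assumed small. Steps 1–3 treat (B) and (C).

**Step 1. The geometry.** As $C$ is closed and pointed, its dual cone $C^*$ is solid. Fix a unit vector $\nu_0\in\operatorname{int}C^*$, and $\kappa\in(0,1]$ with $\langle\nu_0,z\rangle\ge\kappa\|z\|$ on $C$. Since $m\ge2$, there are $\theta\in(0,1/4)$ and a nonempty relatively open subset $U$ of the unit sphere such that $U\subseteq C^*$ and $\langle\nu,\nu_0\rangle\le1-4\theta$ for $\nu\in U$. Define two subsets of $\mathbb B$:
$$\Omega=\{-s\nu:\ \nu\in U,\ \tfrac12<s<\tfrac12+\theta\},\qquad I=\{-\tfrac12\nu_0+te:\ 0\le t\le\theta\}.$$
For $w=-s\nu\in\Omega$ and $z\in I$, we have
$$\langle\nu_0,w\rangle\ge-(\tfrac12+\theta)(1-4\theta)\ge-\tfrac12+\theta,\qquad\langle\nu,z-w\rangle\ge s-\tfrac12(1-4\theta)\ge2\theta.\tag{4.5}$$

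**Step 2. A long chain.** Write $[T]=T$ in (B) and $[T]=\operatorname{conv}T$ in (C). We construct $w_1,\dots,w_L\in\Omega$, with $L\ge c_1a^{-p}$, such that
$$\operatorname{dist}\big(w_j,\ [I\cup\{w_1,\dots,w_{j-1}\}]+C\big)\ge c_1a\qquad(1\le j\le L).\tag{4.6}$$

In (B), take an $a$-separated subset of the open set $\Omega$ with cardinality of order $a^{-m}$. Number it so that $\langle\nu_0,w_j\rangle$ is nonincreasing. For $i<j$ and $z\in C$,
$$\|w_i+z-w_j\|\ge\max\{\kappa\|z\|,\ a-\|z\|\}\ge\kappa a/2.$$
By (4.5), also $\operatorname{dist}(w_j,I+C)\ge2\theta$. This proves (4.6).

In (C), take a $\sqrt a$-separated set of directions $\nu\in U$ with cardinality of order $a^{-(m-1)/2}$. Take the radii $s=\frac12+ia$, for integers $1\le i<\theta/a$. Number all the points $-s\nu$ by nondecreasing radius. If $w_i=-s'\nu'$ precedes $w_j=-s\nu$, then
$$\langle\nu,w_i-w_j\rangle=s-s'\langle\nu,\nu'\rangle.$$
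This is at least $a$ if $s'<s$, and equals $s\|\nu-\nu'\|^2/2\ge a/4$ if $s'=s$. By (4.5), and since $\nu\in C^*$, the function $\langle\nu,\cdot-w_j\rangle$ is at least $\min\{a/4,2\theta\}$ on the set in (4.6). This proves (4.6).

In both cases, discarding the last points, we may arrange that $c_2a^{-p}\le L\le\theta a^{-p}$. Then $L\delta\le\theta$.

**Step 3. The problems.** Let $D=\{0,\dots,L\}$ and $q_i=-\frac12\nu_0+i\delta e\in I$. Define
$$F'(i)=[\{q_i,w_1,\dots,w_i\}].$$

If $S=\{L\}$, take $P=P'$. By (4.5), we have $\langle\nu_0,\cdot-q_0\rangle\ge\kappa L\delta$ on $F'(L)+C$. Since $F'(0)=\{q_0\}$, formula (2.3) gives $\operatorname{Int}(S)\ge\kappa c_2\delta/a^p$.

Otherwise $S$ contains some $k<L$. Let $F$ agree with $F'$, except that
$$F(k+1)=[\{q_k,w_1,\dots,w_{k+1}\}].$$
Then $\Delta(P',P)\le\delta$. Since $F(k)\subseteq F(k+1)$, inequality (4.6) shows that $k\notin\mathcal G(P)$. For $j\ne k$, apply (4.6) to $w_{\max\{j,k\}}$ to get $\varrho(f'(k),f(j))\ge c_1a$. Hence $\operatorname{Ext}(S)\ge c_1a$.

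**Step 4. Setting (A).** For $w\in[-1,1]^2$, the profile of $\{w\}$ is $g_w(z)=\|(w-z)^+\|$. There is $c_0\in(0,1]$ such that, on this square,
$$c_0\|(w-w')^+\|\le\ell(g_w,g_{w'})\le\|(w-w')^+\|.\tag{4.7}$$
The upper bound holds because $\chi$ is increasing and $1$-Lipschitz. For the lower bound, use one point $z_k$ in $(-\infty,-1)\times(1,\infty)$ and one in $(1,\infty)\times(-\infty,-1)$. At these points, $g_w$ equals the first, respectively the second, coordinate of $w$ plus a constant. Moreover, $\chi'$ is bounded away from $0$ on bounded intervals.

Let $L=\lfloor1/a\rfloor$ and $F'(i)=\{(-ia,i\delta)\}$ for $0\le i\le L$. If $S=\{L\}$, then $P=P'$ gives $\operatorname{Int}(S)\ge c_0L\delta\ge c_0\delta/(2a)$. If $S$ contains some $k<L$, obtain $F$ by changing the value at $k+1$ to $\{(-(k+1)a,k\delta)\}$. Then $\Delta(P',P)\le\delta$ and $k\notin\mathcal G(P)$, and (4.7) gives $\operatorname{Ext}(S)\ge c_0a$.

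The last assertion of the theorem follows by taking $a=\delta^{1/(p+1)}$. ∎

We close with two examples. The first shows that the conditions on $M_n$ in Theorem 4.6 are necessary in setting (A).

**Example 4.8.** In the setting of Step 4, let $Q_{t,s}$ be the problem on $\{0,1\}$ with $F(0)=\{(0,0)\}$ and $F(1)=\{(-t,s)\}$, where $0<t\le1$ and $0\le s\le1$. The point $0$ is minimal exactly when $s>0$. By (4.7), the move from $0$ to $1$ has gain in $[c_0t,t]$ and loss in $[c_0s,s]$. Let $\delta_n\in(0,1]$ and $\varepsilon_n$ tend to $0$.

- Suppose that $M_n\delta_n\ge\eta$ infinitely often, for some $\eta\in(0,1]$. Take $P_n=Q_{c_0\eta,\delta_n}$ and $P=Q_{c_0\eta,0}$. Then $0\in S_n$ infinitely often, although $0\notin\mathcal G(P)$.
- Suppose that $M_n\le M$ infinitely often. Take $P_n=P=Q_{1,c_0/(2M)}$. Then $0\notin S_n$ infinitely often, although $0\in\mathcal G(P)$.

Some knowledge of the error is also indispensable, as Bakushinskii [3] observed for ill-posed equations. A rule that depends on $P_n$ alone and succeeds on constant sequences must select $0$ in every $Q_{1,s}$ with $s>0$. It then fails for $Q_{1,1/n}\to Q_{1,0}$.

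Finally, the sets of minimal values of $Q_{1,\delta}$ and $Q_{1,0}$ are at Hausdorff distance at least $c_0$. So the Hausdorff convergence in Theorem 4.6 has no uniform rate, which is why the internal error is one-sided.

**Example 4.9.** In setting (A), let $D_n=D=\mathbb R$ and $F_n(x)=F(x)=\{(x^2,0)\}$. Let $C=\mathbb R^2_+$ and $C_n=\{(s,t):s\ge0,\ t\ge s/n\}$. We have $f_n(x)(0)=x^2$, and $\operatorname{dist}(\cdot,C_n)\to\operatorname{dist}(\cdot,C)$ locally uniformly. Hence each $P_n$ is closed and $P_n\to P$.

Here $\mathcal G(P)=\{0\}$, whereas $\mathcal G(P_n)=\mathbb R$ for every $n$. Nevertheless, for each fixed $M\ge2$, Lemma 2.4 and Theorem 4.1 show that the sets $\mathcal G_{M,0}(P_n)$ are nonempty and converge to $\{0\}$ in Hausdorff distance.

## 5. Conclusion and open questions

Bounding the trade-offs gives external and internal stability of Geoffroy minimal solutions with neither a converse property nor a domination hypothesis. Lemma 2.3 and Theorem 3.4 settle the existence and domination questions of [17] for closed problems, and hence for all weak Gamma-cone limits. Proposition 3.3 and Section 4 address its question on perturbed cones. Theorems 4.5 and 4.7 show that an external error of order $a$ costs, in the worst case, an internal error of order exactly $\delta/a^p$.

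We have not extended the external stability of all relaxed minimal solutions [17, Theorem 4.4], because it fails under weak convergence. Take $C=\mathbb R^2_+$, $F_n(0)=\{(0,0)\}$ and $F_n(1)=\{(1,1),(n,-n)\}$. The point $1$ is minimal for every $n$, while its limit value $\{(1,1)\}$ is strictly dominated.

Two questions remain. The problems in Theorem 4.7 have no prescribed regularity in $x$, so the optimal exponents for uniformly Lipschitz objectives on a fixed domain in $\mathbb R^d$ may be better. Also, Lemma 2.1 uses the solidity of the cone in (B) and (C), and we do not know the exact relation between the two errors for that gauge when the cone is not solid.
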